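# On the Worst-Case Landscape of Observer-based Dynamic LQR: $2^{\Theta(n^2)}$ Local Minima and Algebraic Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** State-feedback linear quadratic regulation (LQR) has a single stationary point, which a Riccati equation provides. In observer-based dynamic LQR, a controller gain and an observer gain are tuned jointly. Duan et al. recently described its stationary points by coupled Sylvester equations, and recovered the separation design when the initial estimation error is uncorrelated with the initial estimate. This paper determines how far that description can be simplified in the worst case over plants of order $n$. We construct uncorrelated instances in which the separation design is the unique optimum, yet there are $2^{\Omega(n^2)}$ suboptimal local minima with positive definite Hessians. We also construct rational instances, with arbitrarily weak correlation, whose optimal gains cannot be computed exactly by finitely many arithmetic operations and Lyapunov, Sylvester and Riccati solves, unless some Riccati equation has order $2^{\Omega(n^2)}$. Conversely, the number of nondegenerate stationary points and their algebraic degree are always $2^{O(n^2)}$. Our examples have $n$ inputs, $n$ outputs and a small initial observer state.

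## I. Introduction

Policy gradient methods solve the LQR problem because its cost is gradient dominated and has only one stationary point [2]. Much of this structure survives under output feedback when all matrices of a full-order controller are free. Dynamic LQR has at most one observable stationary point, given by Riccati equations [3]. In linear quadratic Gaussian (LQG) control, minimal stationary points are globally optimal [4], and so are all local minima [5].

Less is known when the controller must be an observer followed by a state feedback. For LQG, this parameterization has multiple stationary points and lacks gradient dominance [6]. A classical source of multiplicity is that closed-loop poles can be exchanged between controller and observer without changing the compensator [7], [8]. There are at most $\binom{2n}{n}\le4^n$ ways to divide the poles. Exponentially many local minima are also known in decentralized control [9], and static output-feedback stabilization is NP-hard [10], [11]. Those results rest on complicated stabilizing sets, whereas the stabilizing observer-based controllers form a connected set and are easy to find.

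Duan et al. [1] studied observer-based dynamic LQR (OD-LQR), whose cost includes the transients of both plant and observer. They gave a local gradient dominance estimate and characterized the stationary points by two Sylvester equations whose coefficients depend on the unknown gains. For uncorrelated initial conditions, their Proposition 3 states that a stationary pair containing one of the standard Riccati gains is the standard pair. Two improvements are natural to seek. One is to remove the hypothesis on one gain, which would make local search reliable in the uncorrelated case. The other is to decouple the Sylvester equations into Riccati equations, as was done for the optimality conditions in [3].

We show that both improvements are impossible, and we determine the size of each obstruction up to a constant in the exponent.

1. There are uncorrelated instances with $B=C=I_n$ that have at least $4^{\lfloor n/24\rfloor^2}$ nondegenerate suboptimal local minima, for every $n\ge24$ (Theorem 1).
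2. For every $n\ge48$ there are rational instances with $B=C=I_n$ and arbitrarily weak correlation whose optimum is unique and nondegenerate. Any exact computation of it by arithmetic and polynomial root extraction must use a polynomial of degree greater than $4^{\lfloor n/48\rfloor^2}/2$ (Theorem 2). No complexity assumption is involved.
3. Every instance has at most $3^{6n^2+2n}$ nondegenerate stationary points. For rational data, the same number bounds their algebraic degree (Proposition 1).

The construction embeds a problem of Schubert calculus into the set of observer-based realizations of one compensator. Schubert calculus entered control theory through pole placement [12]. We use the reality theorems of [13], [14] and a standard tableau-counting method for producing large Littlewood–Richardson coefficients (see [15]). Galois-theoretic obstructions in optimization appear in [16].

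Section II states the problem and two limit lemmas. Section III proves the bounds, Section IV gives small examples, and Section V concludes.

**Notations.** We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. A stationary point is *nondegenerate* if its Hessian is invertible. For an algebraic number $x$, $\operatorname{gal}(x)$ is the order of the Galois group of its minimal polynomial over $\mathbb Q$. *General* means outside a proper algebraic subset.

## II. Problem Statement

### A. The OD-LQR Problem

The plant and the controller are
$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t,\tag{1}$$
$$\xi_{t+1}=(A-BK-LC)\xi_t+Ly_t,\qquad u_t=-K\xi_t,\tag{2}$$
with $x_t,\xi_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^d$. Let $e_t=x_t-\xi_t$, and let $Y$ be the second moment matrix of $(x_0,e_0)$, which does not depend on the gains. OD-LQR minimizes
$$J(K,L)=\mathbb E\sum_{t\ge0}\left(x_t^\top Qx_t+u_t^\top Ru_t\right)\tag{3}$$
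over the pairs for which $A-BK$ and $A-LC$ are Schur stable. Throughout, an *instance* satisfies the conditions of [1, Theorem 2], which are as follows.

**Assumption 1.** $Q\succeq0$, $R\succ0$ and $Y\succ0$. The pair $(A,B)$ is controllable, and $(C,A)$ and $(Q^{1/2},A)$ are observable. The matrix $B$ has full column rank and $C$ has full row rank.

Put
$$\hat{\mathcal A}=\begin{bmatrix}A-BK&BK\\0&A-LC\end{bmatrix},\qquad \hat Q=\begin{bmatrix}Q+K^\top RK&-K^\top RK\\-K^\top RK&K^\top RK\end{bmatrix}.$$
Then $J=\operatorname{Tr}(SY)=\operatorname{Tr}(\Omega\hat Q)$, where
$$S=\hat Q+\hat{\mathcal A}^\top S\hat{\mathcal A},\qquad \Omega=Y+\hat{\mathcal A}\Omega\hat{\mathcal A}^\top.\tag{4}$$
In particular, $J$ is a rational function of the gains and the data.

The *standard pair* consists of the state-feedback LQR gain $K^\star$ and the gain $L^\star$ that minimizes $\sum_t\mathbb E\|e_t\|^2$. If $C=I$, then $L^\star=A$. We measure the initial correlation by
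$$\varrho=\left\|(\mathbb E\,e_0e_0^\top)^{-1/2}\,\mathbb E[e_0\xi_0^\top]\,(\mathbb E\,\xi_0\xi_0^\top)^{-1/2}\right\|_2 .$$
The special case $Y_{22}=Y_{12}^\top$ of [1] is $\varrho=0$.

### B. Exact Computation of the Gains

The *step degree* $\operatorname{sd}(x)$ of a tuple $x$ of algebraic numbers is the least $k$ for which there is a chain of fields
$$\mathbb Q=\mathbb F_0\subset\mathbb F_1\subset\dots\subset\mathbb F_q,\qquad[\mathbb F_{i+1}:\mathbb F_i]\le k,$$
with all entries of $x$ in $\mathbb F_q$. The length of the chain is unrestricted.

Arithmetic operations and uniquely solvable Lyapunov or Sylvester equations do not enlarge the field of their coefficients. A Riccati equation of order $k$, solved as usual through a spectral subspace of its Hamiltonian or symplectic pencil, requires the roots of a polynomial of degree at most $2k$. Hence any finite sequence of these operations, starting from rational data and using Riccati equations of order at most $k$, has an output of step degree at most $2k$.

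For a single algebraic number,
$$\text{every prime factor of }\operatorname{gal}(x)\text{ is at most }\operatorname{sd}(x).\tag{5}$$
Indeed, the normal closure of $\mathbb F_q$ is reached by adjoining roots of polynomials of degree at most $k$, one at a time. Its degree is therefore a product of integers at most $k$, and this degree is divisible by $\operatorname{gal}(x)$.

### C. Two Limit Lemmas

The first lemma transfers local minima from a limiting problem.

**Lemma 1.** *Let $f\ge0$ and $g$ be smooth functions on a manifold. Suppose that $\mathcal M=f^{-1}(0)$ is a submanifold near $z_0\in\mathcal M$, that $\ker\nabla^2f(z_0)=T_{z_0}\mathcal M$, and that $z_0$ is a nondegenerate local minimum of $g|_{\mathcal M}$. The last condition is vacuous if $z_0$ is isolated in $\mathcal M$. Then $z_0$ has a neighborhood in which $f+\epsilon g$ has exactly one stationary point for all small $\epsilon>0$. This point is a nondegenerate local minimum, and it tends to $z_0$ as $\epsilon\to0$.*

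*Proof.* Take coordinates $(a,b)$ with $z_0=0$ and $\mathcal M=\{b=0\}$, so that $f_{bb}(0)\succ0$. By the implicit function theorem, $f_b+\epsilon g_b=0$ has a unique local solution $b(a,\epsilon)$, with $b(a,0)=0$. Since $f=O(\|b\|^2)$,
$$(f+\epsilon g)(a,b(a,\epsilon))=\epsilon\,h(a,\epsilon),$$
where $h$ is smooth and $h(a,0)=g(a,0)$. The implicit function theorem now gives a unique local solution of $h_a=0$. At that point the Hessian of $f+\epsilon g$ has the block $f_{bb}+\epsilon g_{bb}\succ0$, with Schur complement $\epsilon h_{aa}\succ0$. ∎

The second lemma transfers Galois groups. It uses Hilbert's irreducibility theorem in the following form [17, Ch. 3]. If a polynomial over $\mathbb Q(s_1,\dots,s_k)$ is irreducible, then the rational parameter values at which it stays irreducible, with the same Galois group, are dense in $\mathbb R^k$.

**Lemma 2.** *Let $h:(0,s_0)\to\mathbb R$ be semialgebraic over $\mathbb Q$, with a finite limit $h_0$ at $0$. Then $h_0$ is algebraic, and $\operatorname{gal}(h_0)$ divides $\operatorname{gal}(h(s))$ for some arbitrarily small rational $s>0$.*

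*Proof.* Near $0$, $h$ is a convergent Puiseux series that is a root of an irreducible polynomial $P$ over $\mathbb Q(s)$. Let $\mathcal G$ be the Galois group of $P$. All roots of $P$ are Puiseux series over $\overline{\mathbb Q}$, and $h_0$ is the constant term of one of them.

The group $\operatorname{Gal}(\overline{\mathbb Q}/\mathbb Q)$ acts on the coefficients of these series and fixes $\mathbb Q(s)$. This defines a homomorphism into $\mathcal G$. Its kernel is normal and fixes $h_0$, so it fixes every conjugate of $h_0$. Thus the Galois group of $h_0$ is a quotient of a subgroup of $\mathcal G$. By Hilbert's theorem, $\operatorname{gal}(h(s))=|\mathcal G|$ for some arbitrarily small rational $s>0$. ∎

## III. Local Minima and Optimal Gains

We first prove the upper bounds. We then introduce a family of plants whose cost encodes rank conditions on an unknown matrix, and choose those conditions to obtain the lower bounds.

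### A. Upper Bounds

**Proposition 1.** *An instance of order $n$ has at most $3^{6n^2+2n}$ nondegenerate stationary pairs. If the data are rational, the entries of each such pair generate a field of degree at most $3^{6n^2+2n}$. This number therefore also bounds the step degree.*

*Proof.* For symmetric matrices $S$ and $\Omega$, consider
$$\mathcal L(K,L,S,\Omega)=\operatorname{Tr}(SY)+\operatorname{Tr}\big[\Omega(\hat Q+\hat{\mathcal A}^\top S\hat{\mathcal A}-S)\big].$$
This is a quartic polynomial in $n(m+d)+2n(2n+1)\le6n^2+2n$ variables. By Bézout's inequality [18, Ex. 12.3.1], its complex critical set has at most $3^{6n^2+2n}$ irreducible components.

The derivatives in $S$ and $\Omega$ vanish exactly when (4) holds, and then $\mathcal L=J$. Near a stabilizing pair, (4) determines $S$ and $\Omega$ holomorphically from the complex gains. A nondegenerate stationary pair therefore gives an isolated complex critical point, which proves the count. For rational data, the isolated critical points are algebraic and are permuted by Galois conjugation, which proves the degree bound. ∎

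### B. A Fully Actuated and Fully Measured Plant

Fix block sizes $a_1+\dots+a_c=n$, matrices $H,X\succ0$, and a matrix $M\in\mathbb R^{n\times n}$. Let
$$\begin{gathered}F=\tau\operatorname{diag}(I_{a_1},2I_{a_2},\dots,cI_{a_c}),\\ A=2F,\quad B=C=I,\quad R=F^{-1}HF^{-1},\quad Q=R-2H.\end{gathered}\tag{6}$$
Here $\tau>0$ is small enough that $Q\succ0$ and $\|A\|_2<1$. The initial conditions are
$$e_0=w+M\xi_0,\qquad\mathbb E\,ww^\top=I,\quad\mathbb E\,\xi_0\xi_0^\top=\epsilon X,\quad\mathbb E\,w\xi_0^\top=0.\tag{7}$$
Assumption 1 holds for every $\epsilon>0$, and $\varrho\le\sqrt\epsilon\,\|MX^{1/2}\|_2$.

With $v_t=x_t+F^{-1}u_t$, direct expansion gives
$$x_t^\top Qx_t+u_t^\top Ru_t=x_t^\top Rx_t-x_{t+1}^\top Rx_{t+1}+2v_t^\top Hv_t .$$
Hence $J=\mathbb E\,x_0^\top Rx_0+2\sum_t\mathbb E\,v_t^\top Hv_t$, and $K^\star=F$. Write $K=F(I+E)$ and use $(E,L)$ as variables. Then $v_t=e_t-E\xi_t$, and
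$$\xi_{t+1}=F(I-E)\xi_t+Le_t,\qquad e_{t+1}=(2F-L)e_t .$$
It follows that
$$v_{t+1}=\Psi e_t-\Phi\xi_t,\qquad\Psi=2F-(I+E)L,\quad\Phi=EF(I-E).\tag{8}$$

The responses to $w$ and $\xi_0$ are uncorrelated, and $v_0=w+(M-E)\xi_0$. Therefore
$$J=J_0+2f(E,L)+2\epsilon\,g(E,L),\qquad J_0=\mathbb E\,x_0^\top Rx_0+2\operatorname{Tr}H.\tag{9}$$
Here $f$ is the contribution of $w$ to $\sum_{t\ge1}\mathbb E\,v_t^\top Hv_t$, and $\epsilon g$ is the contribution of $\xi_0$ to $\sum_{t\ge0}\mathbb E\,v_t^\top Hv_t$. Neither $f$ nor $g$ depends on $\epsilon$. Keeping the terms $t=1,2$ in $f$ and the term $t=0$ in $g$ gives
$$f\ge\lambda_{\min}(H)\left(\|\Psi\|_F^2+\|2\Psi F-(\Psi+\Phi)L\|_F^2\right),\tag{10}$$
$$g\ge g_0(E):=\operatorname{Tr}\big[(E-M)^\top H(E-M)X\big].\tag{11}$$

Let $\mathcal P$ be the set of block-diagonal orthogonal projectors $\Pi=\operatorname{diag}(\Pi_1,\dots,\Pi_c)$. It is a compact disjoint union of products of Grassmannians. The *fiber* over $\Pi$ is the affine space
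$$\{\Pi+(I-\Pi)\Xi\Pi:\Xi\in\mathbb R^{n\times n}\},$$
which consists of all projectors with the same kernel as $\Pi$. The union $\mathcal E$ of the fibers is a submanifold, since $\Pi=E^+E$ depends smoothly on $E$ at constant rank. With $j_k=\operatorname{Tr}\Pi_k$ and $j=\sum_kj_k$, its local dimension is
$$j(n-j)+\sum_kj_k(a_k-j_k).\tag{12}$$
Set $\mathcal M=\{(E,(2I-E)F):E\in\mathcal E\}$. Note that $\mathcal E$ and $g_0$ do not depend on $\tau$.

**Lemma 3.**

*a) Every point of $\mathcal M$ is stabilizing, $f^{-1}(0)=\mathcal M$, and $g=g_0$ on $\mathcal M$.*

*b) At every point of $\mathcal M$, the kernel of $\nabla^2f$ is the tangent space of $\mathcal M$.*

*c) Every sequence of stabilizing pairs with $E$ bounded and $f\to0$ has a subsequence converging to a point of $\mathcal M$.*

*Proof.* a) If $\Psi=0$, then $L$ is invertible. By (8) and (10), $f=0$ is thus equivalent to $\Psi=\Phi=0$, and in that case $g=g_0$.

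The equation $\Phi=0$ says that $F\operatorname{range}(I-E)\subset\ker E$. We always have $\ker E\subset\operatorname{range}(I-E)$, and $F$ is invertible, so these three spaces coincide. Hence $\Phi=0$ exactly when $E$ is a projector with $F$-invariant kernel, that is, when $E\in\mathcal E$. Then $(I+E)(2I-E)=2I$, so $\Psi=0$ means $L=(2I-E)F$.

In a basis adapted to $\ker E\oplus\operatorname{range}E$, the matrix $F$ is block upper triangular, with diagonal blocks $F_1,F_2$. In this basis
$$A-K=F(I-E)=\operatorname{diag}(F_1,0),\qquad A-L=EF=\operatorname{diag}(0,F_2).\tag{13}$$
Both matrices are stable.

b) By (10), a vector $(\dot E,\dot L)$ in the kernel of $\nabla^2f$ satisfies $\dot\Psi=\dot\Phi=0$. The first equation determines $\dot L$ from $\dot E$. In the basis above, the second reads
$$\dot E_{11}=0,\qquad\dot E_{22}=0,\qquad\dot E_{21}F_1=F_2\dot E_{21}.$$
The matrices $F_1$ and $F_2$ are diagonalizable, and $k\tau$ is an eigenvalue of multiplicity $a_k-j_k$ and $j_k$, respectively. The solution space therefore has dimension (12). The kernel contains the tangent space, so the two are equal.

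c) By (10), $\Psi\to0$ and $(\Psi+\Phi)L\to0$. Eventually $L^{-1}=(2F-\Psi)^{-1}(I+E)$ exists and is bounded, so $\Phi\to0$. A subsequence of $E$ thus converges in $\mathcal E$. Along it, $L=(I+E)^{-1}(2F-\Psi)$ converges to the corresponding observer gain. ∎

By (13), a point of $\mathcal M$ moves the poles of $F_2$ from the controller to the observer. When poles are repeated, each such exchange can be made along a continuum of subspaces. The function $g_0$ selects among them.

### C. Encoding Rank Conditions

A *rank system of height $n$* is a pair $G\in\mathbb Q^{n\times\ell}$, $N\in\mathbb Q^{n\times p}$, divided into block rows $G_k,N_k$ of heights $a_k$. For $Z\in\mathbb C^{p\times\ell}$, define the coranks
$$j_k(Z)=a_k-\operatorname{rank}(G_k-N_kZ).$$
Call $Z$ *rigid* if $\Delta=0$ is the only solution of
$$N_k\Delta\,\ker(G_k-N_kZ)\subset\operatorname{range}(G_k-N_kZ)\quad\text{for all }k.$$
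This means that no nonzero direction preserves all the ranks to first order. For real $Z$, let $\Pi(Z)\in\mathcal P$ project, block by block, onto the orthogonal complements of these ranges.

Given $\eta>0$ and $\Theta=\operatorname{diag}(\theta_1I_{a_1},\dots,\theta_cI_{a_c})$, choose
$$H=(\eta I+NN^\top)^{-1},\qquad X=GG^\top+H^{-1},\qquad M=\tfrac12H^{-1}\Theta X^{-1}.\tag{14}$$
On $\mathcal P\times\mathbb R^{p\times\ell}$, define
$$\varphi_\eta(\Pi,Z)=\eta^{-1}\|\Pi(G-NZ)\|_F^2+\|Z\|_F^2+\operatorname{Tr}\big((I-\Theta)\Pi\big).\tag{15}$$

**Lemma 4.**

*a) The minimum of $g_0$ on the fiber over $\Pi$ is $\operatorname{Tr}(M^\top HMX)+\min_Z\varphi_\eta(\Pi,Z)$. The nondegenerate local minima of $g_0|_{\mathcal E}$ and of $\varphi_\eta$ correspond one-to-one through $\Pi$, and so do their global minimizers.*

*b) If $Z$ is real and rigid, then $(\Pi(Z),Z)$ has a neighborhood in which $\varphi_\eta$ has exactly one stationary point for all small $\eta$. It is a nondegenerate local minimum and tends to $(\Pi(Z),Z)$. Distinct real rigid points have distinct projectors $\Pi(Z)$.*

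*Proof.* a) We have $2HMX=\Theta$, and $\Theta$ commutes with $\Pi$. On the fiber over $\Pi$, this gives
$$g_0(E)=\operatorname{Tr}(E^\top HEX)-\operatorname{Tr}(\Theta\Pi)+\operatorname{Tr}(M^\top HMX).$$
Write $\Pi=UU^\top$ with $U^\top U=I$. The fiber consists of the matrices $E=VU^\top$ with $U^\top V=I$. For $V_0=H^{-1}U(U^\top H^{-1}U)^{-1}$,
$$V^\top HV=(U^\top H^{-1}U)^{-1}+(V-V_0)^\top H(V-V_0).$$
So $\operatorname{Tr}(E^\top HEX)=\operatorname{Tr}(V^\top HV\,U^\top XU)$ is a strictly convex quadratic on the fiber, with minimum
$$\operatorname{Tr}\big[(U^\top H^{-1}U)^{-1}U^\top XU\big]=\operatorname{Tr}\Pi+\operatorname{Tr}\big[G^\top U(\eta I+U^\top NN^\top U)^{-1}U^\top G\big].$$
By the ridge regression formula, the last trace equals
$$\min_Z\left(\eta^{-1}\|U^\top(G-NZ)\|_F^2+\|Z\|_F^2\right).$$
This proves the identity. Both inner minimizations are strictly convex quadratic problems, so the correspondences follow by taking Schur complements of the Hessians.

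b) A vector $(\dot\Pi,\Delta)$ annihilated by the differential of $\Pi(G-NZ)$ at $(\Pi(Z),Z)$ satisfies
$$\dot\Pi_k(G_k-N_kZ)=\Pi_kN_k\Delta\quad\text{for all }k.$$
Restricting to $\ker(G_k-N_kZ)$ and using rigidity gives $\Delta=0$. Then $\dot\Pi(I-\Pi)=0$. A tangent vector to $\mathcal P$ is symmetric and satisfies $\Pi\dot\Pi\Pi=0$, so $\dot\Pi=0$. Thus $\|\Pi(G-NZ)\|_F^2$ has a positive definite Hessian at this zero, and Lemma 1 applies to $\eta\varphi_\eta$.

Finally, $\Pi(Z)=\Pi(Z')$ implies $\Pi(Z)N(Z-Z')=0$, and rigidity gives $Z=Z'$. ∎

### D. The Number of Local Minima

Eight blocks are enough to produce $2^{\Omega(n^2)}$ rigid points.

**Lemma 5.** *For every $r\ge1$, some rank system of height $24r$ has at least $4^{r^2}$ real rigid points at which all coranks equal $r$.*

*Proof.* Take $p=\ell=4r$, with $a_1=\dots=a_4=4r$ and $a_5=\dots=a_8=2r$. Identify $Z$ with its graph, an $\ell$-plane in $\mathbb C^{2\ell}$. Suppose each $[G_k\ \ {-N_k}]$ has full row rank. Then $j_k(Z)\ge r$ says that the graph meets the kernel of this matrix in dimension at least $\ell-a_k+r$. This is the Schubert condition of the rectangular partition $(r^r)$ for $k\le4$, and of $(r^{3r})$ for $k\ge5$. The codimensions add up to $16r^2=\ell^2$.

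*Counting.* We use standard facts from [19]. The intersection number $D$ is the multiplicity of $\det^\ell$ in the tensor product of the eight corresponding irreducible $GL_\ell$-modules. If $\mathcal V$ has highest weight $(r^r)$, then $\mathcal V^*\otimes\det^r$ has highest weight $(r^{3r})$. Hence
$$D=\dim\operatorname{End}_{GL_\ell}(\mathcal V^{\otimes4})=\sum_\nu c_\nu^2,\qquad\text{where}\quad s_{(r^r)}^4=\sum_\nu c_\nu s_\nu .$$
Here $s_\nu$ are the Schur functions, and every $\nu$ that occurs has at most $\ell$ rows.

Let $\chi_\nu$ be the number of standard tableaux of shape $\nu$, and let $h$ be the product of the hook lengths of the $r\times r$ square. Comparing coefficients of $x_1\cdots x_{4r^2}$ and using the hook length formula gives $\sum_\nu c_\nu\chi_\nu=(4r^2)!/h^4$. Also $\sum_\nu\chi_\nu^2\le(4r^2)!$. The mean hook length is $r$, so $h\le r^{r^2}$. The Cauchy–Schwarz inequality yields
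$$D\ge\frac{(4r^2)!}{h^8}\ge\frac{(4r^2/e)^{4r^2}}{r^{8r^2}}=\left(\frac4e\right)^{4r^2}\ge4^{r^2}.$$

*Reality.* For every Schubert problem on a Grassmannian, there are real flags for which the intersection is transverse and all its points are real [13], [14]. Choose real coordinates in which all $D$ solutions are graphs. Transverse real solutions persist under small real perturbations. We can therefore fix a rational $N$ and a nonempty open set $\mathcal O$ of real matrices $G$ for which the conditions $j_k(Z)\ge r$ have at least $D$ real solutions.

*Rigidity.* For $\mathbf j=(j_1,\dots,j_8)$, let $\mathcal R_{\mathbf j}\subset\mathbb C^{24r\times\ell}$ consist of the matrices whose blocks have exactly these coranks. It is smooth and irreducible, of codimension
$$\psi(\mathbf j)=\sum_{k=1}^8j_k(\ell-a_k+j_k).$$
Its tangent vectors are the matrices that map kernel into range in each block. The variety
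$$\mathcal I_{\mathbf j}=\{(G,Z):G-NZ\in\mathcal R_{\mathbf j}\}\cong\mathcal R_{\mathbf j}\times\mathbb C^{\ell\times\ell}$$
has dimension $24r\ell+\ell^2-\psi(\mathbf j)$. So for general $G$, no $Z$ has $\psi>\ell^2$. The function $\psi$ is strictly increasing in each $j_k$ and equals $\ell^2$ at $\mathbf r=(r,\dots,r)$. For general $G$, every solution therefore has coranks $\mathbf r$.

Let $\pi:\mathcal I_{\mathbf r}\to\mathbb C^{24r\times\ell}$ be the projection to $G$. Its differential is invertible exactly where $Z$ is rigid. By generic smoothness, this holds at all points over a general $G$. A general rational $G\in\mathcal O$ proves the lemma. ∎

**Theorem 1.** *Let $n\ge24$ and $r=\lfloor n/24\rfloor$. There is an instance of order $n$ with rational data, $B=C=I_n$, $Q\succ0$ and $\varrho=0$, with the following properties.*

*a) The standard pair is the unique global minimizer of $J$.*

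*b) There are at least $4^{r^2}$ other nondegenerate local minima.*

*c) At these minima and at the standard pair, $K$ and $L$ are invertible and $\|\hat{\mathcal A}\|_2<1/2$.*

*Proof.* Take the system of Lemma 5. If $n>24r$, append a zero block, which does not affect rigidity. Use (6), (7) and (14) with $\Theta=0$. Then $M=0$ and $\varrho=0$. By (9), (11) and Lemma 3a, $J\ge J_0$, with equality exactly when $E=0$ and $L=2F$. This proves a).

By Lemma 4, for a small rational $\eta$ the function $g_0|_{\mathcal E}$ has $4^{r^2}$ distinct nondegenerate local minima. They are nonzero because the coranks are positive, and they do not depend on $\tau$. At the corresponding points of $\mathcal M$, and at $E=0$, the gains are invertible and $\hat{\mathcal A}$ is proportional to $\tau$. Fix a small rational $\tau$ so that $\|\hat{\mathcal A}\|_2<1/2$ at all these points.

Lemma 3 verifies the hypotheses of Lemma 1 for $f+\epsilon g$. For a small rational $\epsilon$, each of the $4^{r^2}$ points therefore has a nondegenerate local minimum of $J$ nearby. This proves b) and c). ∎

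**Remark 1.** The condition $Y_{22}=Y_{12}^\top$ alone thus does not reduce the stationary set to the standard pair, and the hypothesis on one gain in [1, Proposition 3] is essential. The gradient dominance estimate of [1, Lemma 5] cannot be made global either, even on the convex set $\{\|\hat{\mathcal A}\|_2\le1/2\}$. Since the gains are invertible, all these controllers are controllable and observable, in contrast with [3], [4]. By nondegeneracy, the minima persist under every sufficiently small perturbation of the data.

### E. The Degree of the Optimal Pair

A nonzero $\Theta$ rewards large coranks, and can move the global optimum onto a rigid point. We need a rank system whose best points have a large Galois group.

**Lemma 6.** *Let $r\ge1$ and $n\ge48r$. There are a rank system of height $n$ and positive integers $\beta_k$ such that the set $\mathcal Z$ of complex maximizers of $\sum_k\beta_kj_k(Z)$ has the following properties.*

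*a) It is finite, with $D'\ge4^{r^2}$ elements. All are rigid, and at least one is real.*

*b) The group $\operatorname{Gal}(\overline{\mathbb Q}/\mathbb Q)$ acts on it as the full symmetric group.*

*c) The function $\operatorname{Tr}(Z^\top Z)$ is injective on it.*

The proof is in the Appendix.

**Theorem 2.** *Let $n\ge48$, $r=\lfloor n/48\rfloor$ and $\delta>0$. There is an instance of order $n$ with rational data, $B=C=I_n$, $Q\succ0$ and $\varrho<\delta$, in which $J$ has exactly one global minimizer $(K^\ddagger,L^\ddagger)$. This minimizer is nondegenerate, and*
$$\operatorname{sd}(K^\ddagger,L^\ddagger)\ \ge\ \operatorname{sd}\big(J(K^\ddagger,L^\ddagger)\big)\ >\ \tfrac12\,4^{r^2}.$$
*In particular, neither the optimal pair nor the optimal cost results from finitely many of the operations in Section II-B with Riccati equations of order at most $4^{r^2-1}$.*

*Proof.* Take the system of Lemma 6, and let $\beta^*$ be the maximal weighted corank. Let $Z^\circ$ be the real element of $\mathcal Z$ of least norm, and put $\alpha=\|Z^\circ\|_F^2$. By b) and c), $Z^\circ$ is unique and $\operatorname{gal}(\alpha)=D'!$. Fix an integer $\kappa>\alpha$ and set $\theta_k=1+\kappa\beta_k$.

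*The limit $\eta\to0$.* The function (15) is a penalty function for the problem
$$\min\ \|Z\|_F^2-\kappa\sum_k\beta_k\operatorname{Tr}\Pi_k\quad\text{subject to}\quad\Pi(G-NZ)=0.\tag{16}$$
Feasibility implies $\operatorname{Tr}\Pi_k\le j_k(Z)$. If $\sum_k\beta_k\operatorname{Tr}\Pi_k\le\beta^*-1$, the objective is at least $\kappa-\kappa\beta^*>\alpha-\kappa\beta^*$. Otherwise $Z\in\mathcal Z$ and $\Pi=\Pi(Z)$. So (16) has the unique solution $(\Pi(Z^\circ),Z^\circ)$, with value $\alpha-\kappa\beta^*$.

Minimizers of $\varphi_\eta$ exist, and their value is at most $\alpha-\kappa\beta^*$. They are therefore uniformly bounded, and $\Pi(G-NZ)\to0$ along them. Consequently they converge to the solution of (16), and $\min\varphi_\eta\to\alpha-\kappa\beta^*$. By Lemma 4b, the minimizer is unique and nondegenerate for small $\eta$.

The function $\eta\mapsto\min\varphi_\eta$ is semialgebraic over $\mathbb Q$ by the Tarski–Seidenberg theorem. Lemmas 2 and 4a give a rational $\eta$ for which $g_0|_{\mathcal E}$ has a unique global minimizer $E^\circ$, this minimizer is nondegenerate, and
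$$D'!\ \text{ divides }\ \operatorname{gal}(g_0(E^\circ)).$$
Fix this $\eta$ and a small rational $\tau$. Let $z^\circ\in\mathcal M$ be the point over $E^\circ$.

*The limit $\epsilon\to0$.* Let $\Lambda_\epsilon$ be the set of stabilizing pairs with $f/\epsilon+g\le g_0(E^\circ)$. It contains $z^\circ$. On $\Lambda_\epsilon$ we have $f\le\epsilon g_0(E^\circ)$ and $g_0(E)\le g_0(E^\circ)$, so $E$ is uniformly bounded. By Lemma 3c and the uniqueness of $E^\circ$, the sets $\Lambda_\epsilon$ shrink to $z^\circ$.

For small $\epsilon$, the infimum $h(\epsilon)$ of $f/\epsilon+g$ is therefore attained near $z^\circ$. By Lemmas 1 and 3, the minimizer is unique and nondegenerate. By (11), $h(\epsilon)\to g_0(E^\circ)$. The function $h$ is semialgebraic over $\mathbb Q$, so Lemma 2 gives a small rational $\epsilon$ for which $\varrho<\delta$ and $D'!$ divides $\operatorname{gal}(h(\epsilon))$.

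*The step degree.* The optimal cost is $J_0+2\epsilon h(\epsilon)$, and $J_0$ is rational. The order of its Galois group is thus divisible by $D'!$. By Bertrand's postulate, $D'!$ has a prime factor greater than $4^{r^2}/2$, and (5) gives the bound for the cost. The cost lies in the field generated by the optimal gains, which gives the bound for the gains. ∎

## IV. Examples

### A. Simple Poles

Let all $a_k=1$, with $H=X=I$ and $M=0$. Then $\mathcal P$ has $2^n$ points, and $g_0$ is minimized on each fiber at $E=\Pi$. For small $\epsilon$, Lemmas 1 and 3 give $2^n-1$ suboptimal local minima, one near each pair $K=F(I+\Pi)$, $L=(2I-\Pi)F$ with $\Pi\ne0$.

For instance, take $A=1/2$, $B=C=1$, $Q=14$ and $R=16$. The standard pair is $(1/4,1/2)$, and a second minimum lies near $(1/2,1/4)$. Pole exchange explains all the minima produced in this way.

### B. Repeated Poles

Let $n=8$ and $p=\ell=2$, and take four blocks with $N_k=I_2$ and
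$$G_1=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad G_2=\begin{bmatrix}0&0\\0&1\end{bmatrix},\quad G_3=\begin{bmatrix}1&1\\0&0\end{bmatrix},\quad G_4=\begin{bmatrix}1&0\\1&0\end{bmatrix}.$$
Each $G_k$ is a rank-one projector, so all coranks equal one at $Z=0$ and at $Z=I$. The rigidity conditions at these points are $\operatorname{Tr}((I-G_k)\Delta)=0$ and $\operatorname{Tr}(G_k\Delta)=0$, respectively. Either set forces $\Delta=0$.

With $\Theta=0$, we obtain two suboptimal local minima. Their limits as $\epsilon\to0$ are distinct, but by (13) they have the same controller poles and the same observer poles. Likewise, all $4^{r^2}$ minima of Theorem 1 arise from a single division of the poles.

## V. Conclusion

In the worst case over plants of order $n$, OD-LQR has $2^{\Theta(n^2)}$ nondegenerate local minima, even when the separation design is optimal. For rational data, the worst-case step degree of a nondegenerate optimal pair is also $2^{\Theta(n^2)}$, even under arbitrarily weak initial correlation. The stationarity equations of [1] therefore admit neither a general uniqueness theorem nor a general finite reduction to Riccati equations of order $2^{o(n^2)}$.

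Our lower bounds use $n$ inputs and $n$ outputs, and we do not bound the bit length of the data. The cost gaps in Theorem 1 are of order $\epsilon$, and Theorem 2 concerns exact computation rather than iterative approximation. The growth rates for a fixed number of inputs and outputs are not determined here.

## Appendix: Proof of Lemma 6

Keep the notation from the proof of Lemma 5. The map $\pi$ is dominant and generically finite, with $\deg\pi\ge D$. We use two classical theorems.

- *Bertini's theorem* [20, Theorem 3.3.1]. Under a dominant morphism from an irreducible complex variety to an affine space of dimension at least two, the preimage of a general line is irreducible.
- *The uniform position theorem* [21, Ch. III, §1]. For an irreducible complex plane curve, the monodromy group of its intersection with a general line is the full symmetric group. This is also the Galois group over the field of the line's coefficients.

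**Step 1: an irreducible curve.** Choose a general rational pair $(G,G')$ with $G\in\mathcal O$. Then
$$\Gamma=\{(s,Z):G+sG'-NZ\in\mathcal R_{\mathbf r}\}$$
is an irreducible curve defined over $\mathbb Q$. Let $\mathcal B$ be the set of $(s,Z)$ at which the coranks of $G+sG'-NZ$ satisfy $\psi>\ell^2$. It is finite, because it is the preimage of a general line in varieties $\mathcal I_{\mathbf j}$ of dimension less than $24r\ell$.

The fiber of $\Gamma$ over $s=0$ has $\deg\pi$ points, of which at least $D$ are real, and $d\pi$ is invertible at all of them. Hence the set $\Gamma^\circ\subset\Gamma$ where $d\pi$ is invertible is cofinite. On $\Gamma^\circ$, $s$ is a local coordinate, and each fiber has at most $\deg\pi$ points.

Choose nonzero rational vectors $b_1,b_2$ such that $\sigma(Z)=b_1^\top Zb_2$ separates the fiber over $s=0$. It then separates all nearby fibers. Thus $(s,\sigma)$ maps $\Gamma$ birationally onto an irreducible plane curve $P(s,\sigma)=0$ with rational coefficients. This curve is not the line $s=0$ and meets that line in at least $D$ points. Its degree $D'$ is therefore at least $D\ge4^{r^2}$.

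**Step 2: a line section.** A general line
$$s=\mu\sigma+\lambda\tag{17}$$
avoids the image of $\mathcal B$ and meets the plane curve transversally in $D'$ points. Each of these has a unique preimage in $\Gamma$. That preimage lies in $\Gamma^\circ$, and $(s,\sigma)$ is a local isomorphism there.

By uniform position, $P(\mu\sigma+\lambda,\sigma)$ has Galois group $S_{D'}$ over $\mathbb C(\mu,\lambda)$, and hence over $\mathbb Q(\mu,\lambda)$. By Hilbert's theorem, we can choose a general rational $(\mu,\lambda)$, arbitrarily close to $(0,0)$, that preserves this group. The $D'$ points of $\Gamma$ satisfying (17) are then permuted by Galois conjugation as $S_{D'}$. For small $(\mu,\lambda)$ one of them is real, by the implicit function theorem on a real branch of $\Gamma$ through $s=0$.

**Step 3: a rank system.** Take as unknown the $2\ell\times\ell$ matrix $\left[\begin{smallmatrix}T\\Z\end{smallmatrix}\right]$. Each block below is an affine function of the form required for a rank system.

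Blocks 1 to 8 are $G_k+G'_kT-N_kZ$.

Let $\Sigma$ be the nilpotent Jordan block of size $2r$. Blocks 9 to 13 are $\left[\begin{smallmatrix}W_i\\W_iT\end{smallmatrix}\right]$, where $W_1,\dots,W_5$ are the $2r\times4r$ matrices
$$[I\ \ 0],\quad[0\ \ I],\quad[I\ \ I],\quad[\Sigma\ \ I],\quad[\Sigma^\top\ \ I].$$
Such a block has corank at most $2r$, with equality exactly when $T$ preserves $\ker W_i$. Preserving the first three kernels forces $T=\operatorname{diag}(T_1,T_1)$. Preserving the last two forces $T_1$ to commute with $\Sigma$ and $\Sigma^\top$. So all five coranks are maximal exactly when $T=sI$ for a scalar $s$.

Let $W_6$ be a rational $(\ell-1)\times\ell$ matrix whose kernel is spanned by $b_2$. Block 14 consists of $W_6$ and the additional row
$$\frac{b_2^\top(T-\lambda I)}{b_2^\top b_2}-\mu\,b_1^\top Z .$$
Its corank is at most one. For $T=sI$, the corank equals one exactly when (17) holds.

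The total height is $24r+20r+4r=48r$. Append a zero block if $n>48r$.

**Step 4: the maximizers.** Put $\beta_k=\ell-a_k+2r$ for $k\le8$. Give every other block the weight $1+\sum_{k\le8}\beta_ka_k$. Blocks 9 to 14 can attain their maximal coranks simultaneously, and their weights force every maximizer to do so. A maximizer therefore has $T=sI$ and satisfies (17). In particular $(s,Z)\notin\mathcal B$, so $\psi(\mathbf j)\le\ell^2$. Now
$$\sum_{k\le8}\beta_k(j_k-r)=\psi(\mathbf j)-\ell^2-\sum_{k\le8}(j_k-r)^2\le0,$$
with equality exactly when $\mathbf j=\mathbf r$. The maximizers are thus the $D'$ points of Step 2.

**Step 5: rigidity and distinct norms.** Let $(\dot T,\dot Z)$ satisfy the rigidity conditions at a maximizer. In each of blocks 9 to 14, the kernel is $\ker W_i$, and a vector of the range whose upper part vanishes is zero. The variation of the lower part must therefore vanish on $\ker W_i$. As in Step 3, this gives $\dot T=\dot sI$ and $\dot s=\mu\,\sigma(\dot Z)$.

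Blocks 1 to 8 say that $\dot sG'-N\dot Z$ is tangent to $\mathcal R_{\mathbf r}$. At a point of $\Gamma^\circ$, this means that $(\dot s,\dot Z)$ is tangent to $\Gamma$. The transversality in Step 2 forces $(\dot s,\dot Z)=0$. This completes a) and b).

Finally, write $\mathbf Z$ for the full unknown. For distinct maximizers $\mathbf Z_1$ and $\mathbf Z_2$, the difference
$$\operatorname{Tr}\big[(\mathbf Z_1-\mathbf Z_0)^\top(\mathbf Z_1-\mathbf Z_0)\big]-\operatorname{Tr}\big[(\mathbf Z_2-\mathbf Z_0)^\top(\mathbf Z_2-\mathbf Z_0)\big]$$
is a nonconstant affine function of $\mathbf Z_0$. Some rational $\mathbf Z_0$ makes all these differences nonzero. Translating the unknown by $\mathbf Z_0$ gives a rank system that satisfies c) and retains a) and b). ∎
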